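# A Short Proof of a Corrected Error Bound for Sampled Interactive POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Interactive POMDPs (I-POMDPs) can be solved approximately by value iteration on the sample sets produced by an interactive particle filter. Doshi and Gmytrasiewicz stated an error bound for this method on singly nested I-POMDPs. We show that their bound is false in the generality claimed, even with two actions and two observations. We then give a short proof of a corrected bound, which holds for the same algorithm on every singly nested I-POMDP and differs only in the logarithmic term. The proof uses one Chernoff calculation, one linear identity and one union bound. It also yields the original inequality, with its constants, once the number of particles passes an explicit threshold. For a fixed discount factor and horizon, the order of this threshold cannot be improved in general.

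## 1. Introduction

An I-POMDP (Gmytrasiewicz & Doshi, 2005) describes an agent that is uncertain about both its environment and the beliefs of another agent. Doshi and Gmytrasiewicz (2009) represent the agent's belief by $N$ particles and plan on a look ahead tree of particle sets. Their main theoretical result, Proposition 3 of their article, compares the resulting $t$-horizon value $\widetilde U^t$ with the optimal value $U^t$. For singly nested models and $\delta\in(0,1)$, it asserts:

$$
\|\widetilde U^t-U^t\|\le \Gamma_t\left[(1-\delta)\,2\epsilon+\delta\,\frac{\rho}{1-\gamma}\right],
\qquad \epsilon=D\sqrt{\frac{\ln(2/\delta)}{2N}} \tag{1}
$$

Here $\gamma$ is the discount factor, $\Gamma_t=1+\gamma+\dots+\gamma^{t-1}$, $\rho=R_{max}-R_{min}$, and $D\le\rho/(1-\gamma)$ bounds the range of an alpha vector. The left side is random. Because the original derivation averages over a success event and a failure event, we read it as the expected error at the worst initial belief.

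**Eq. 1 cannot be proved as stated, because it is false.** Take $t=1$ and a uniform belief over $2N$ physical states. For each set of $N$ states, provide an action that pays 1 on that set and 0 elsewhere. Then $U^1=1/2$. But some action covers all the particles, so $\widetilde U^1=1$ on every run. For $N=1000$, $\gamma=1/2$ and $\delta=0.1$, the error is $0.5$, while the right side of Eq. 1 is below $0.34$. The original argument fails where it applies Hoeffding's inequality to an alpha vector that was chosen using the same sample.

In this article, we prove that Eq. 1 becomes true when $\ln(2/\delta)$ is replaced by an explicit number $L$, which depends only on the horizon and on the agent's numbers of actions and observations. We also prove that Eq. 1 holds unchanged whenever $N\ge 2L/\delta^2$. No assumption on the model is added, and the algorithm is not altered.

The proof is short because it never compares a particle set with the true posterior. Each set is compared with one exact update of its parent, and only on the exact alpha vectors, which are not random. A rare observation makes this comparison inaccurate, but its branch has correspondingly little weight in the backup.

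Section 2 discusses earlier work, and Section 3 fixes the model and the algorithm. Sections 4 and 5.1 contain the whole proof of the corrected bound. Sections 5.2 and 5.3 draw its consequences, Section 6 shows that the correction is necessary, and Section 7 concludes.

## 2. Related Work

The closest predecessor of Eq. 1 is the analysis of Poupart, Ortiz, and Boutilier (2001). They obtain an error of the form $2\epsilon(1-\delta)+\delta h$ for a single stage of sampling, and they include the union bound over alpha vectors that Eq. 1 lacks. Their multistage theorem assumes that the best vector is separated from the others at every stage.

Uniform convergence over policies, which we also use, appears in Kearns, Mansour, and Ng (1999) and in the analysis of DESPOT (Ye, Somani, Hsu, & Lee, 2017). These methods evaluate policies on independent scenarios and do not resample during the look ahead. Ye et al. point out that a policy may overfit its scenarios. Our counterexamples exploit this effect, also known as the optimizer's curse (Smith & Winkler, 2006), through the random-label construction familiar from learning theory (Devroye, Györfi, & Lugosi, 1996).

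Lim, Becker, Kochenderfer, Tomlin, and Sunberg (2023) bound the error of planning with weighted particles. They assume a bounded Rényi divergence and argue through an auxiliary sparse sampling algorithm. Their result allows continuous observations, which ours does not. Tan and Xu (2026) analyze a different planner that uses a bootstrap filter, assuming mixing dynamics and likelihoods bounded away from zero. Like Section 5.3 below, they truncate the horizon and obtain a rate that can be slower than $N^{-1/2}$.

Exponential inequalities for particle filters are commonly proved by induction over time, with separate control of a numerator and a denominator (Douc, Garivier, Moulines, & Olsson, 2009). We need only one step of the filter and handle the ratio with a single exponential moment. Our linear identity is an instance of the telescoping behind the simulation lemma (Kearns & Singh, 2002) and the local error expansions of Del Moral (2004).

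## 3. Background

We write $\mu(f)=\int f\,d\mu$, and we identify a particle set with its empirical distribution. The *range* of $f$ is $\sup f-\inf f$.

We cite two facts from Hoeffding (1963). Let $X$ have mean zero and lie in an interval of length 1. *Hoeffding's lemma* says that $E e^{\lambda X}\le e^{\lambda^2/8}$ for all real $\lambda$. *Hoeffding's inequality* says that the average of $N$ independent copies of $X$ exceeds $u>0$ with probability at most $e^{-2Nu^2}$.

### 3.1 Singly Nested I-POMDPs

Agent $i$ has a finite set $A$ of actions and a finite set $\Omega$ of $m$ observations. An interactive state $x=(s,\theta_j)$ pairs a physical state with a level 0 model of agent $j$. There may be infinitely many such states. When $i$ performs $a$, the following happens:

- Agent $j$ draws an action $a_j$ from the exact solution of $\theta_j$.
- The next physical state $s'$ is drawn from $T_i(s,a,a_j,\cdot)$.
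- Observations $o$ and $o_j$ are drawn independently from $O_i(s',a,a_j,\cdot)$ and $O_j(s',a,a_j,\cdot)$.
- The exact level 0 update turns $\theta_j$ into $\theta_j'(a_j,o_j)$.

Let $r_a(x)\in[R_{min},R_{max}]$ be $i$'s expected immediate reward. For a belief $b$, let $Pr(o|a,b)$ be the probability of observing $o$, and let $SE(b,a,o)$ be the conditional distribution of the next interactive state.

A policy tree $\pi$ consists of an action $a$ and, if its horizon exceeds 1, a subtree $\pi_o$ for each observation. A tree of horizon $t$ therefore assigns actions to

$$n=1+m+\dots+m^{t-1}$$

positions, one for each observation sequence of length less than $t$. Its *alpha vector* $\alpha_\pi(x)$ is its expected discounted reward from $x$ (Smallwood & Sondik, 1973). We have $U^t(b)=\max_\pi b(\alpha_\pi)$, and conditioning on the first observation gives:

$$
b(\alpha_\pi)=b(r_a)+\gamma\sum_o Pr(o|a,b)\,SE(b,a,o)(\alpha_{\pi_o}) \tag{2}
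$$

Doshi and Gmytrasiewicz write $\epsilon$ in terms of the range of the selected alpha vector, which is random, and bound that range by $\rho/(1-\gamma)$. In our upper bounds, $D$ is any constant that bounds the ranges of the alpha vectors of horizon at most $t$. Our counterexamples allow the most generous value, $D=\rho/(1-\gamma)$.

### 3.2 The Interactive Particle Filter

The interactive particle filter (I-PF) takes a particle set $\mu=\{x_1,\dots,x_N\}$, an action $a$ and an observation $o$. For each particle $x_q$ independently, it draws $a_j$ and $s'$ as above and forms the weighted offspring

$$
W_q=O_i(s',a,a_j,o)\sum_{o_j}O_j(s',a,a_j,o_j)\,\big[(s',\theta_j'(a_j,o_j))\big],
$$

where $[x]$ is the unit mass at $x$. With $W=\sum_q W_q$, it returns $N$ independent draws from $W/W(1)$. If $W=0$, it may return any particle set.

Put $p=Pr(o|a,\mu)$ and $\nu=SE(\mu,a,o)$. By construction, $EW_q$ gives the joint probability, starting from $x_q$, of the next state and the observation $o$. Hence:

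$$
W_1,\dots,W_N\text{ are independent},\qquad W_q(1)\le1,\qquad EW=Np\,\nu \tag{3}
$$

We use nothing else about the offspring.

### 3.3 The Look Ahead Tree

A node $v$ is a sequence of fewer than $t$ action-observation pairs. The root $\emptyset$ holds a set $\mu_\emptyset$ of $N$ independent draws from the initial belief $b$. The child $vao$ holds the set $\mu_{vao}$ returned by a fresh call of the I-PF on $(\mu_v,a,o)$. Define

$$
\nu_\emptyset=b,\qquad \nu_{vao}=SE(\mu_v,a,o),\qquad p_{vao}=Pr(o|a,\mu_v).
$$

Children with $p_{vao}=0$ contribute nothing and are omitted. For a policy tree whose horizon is $t$ minus the depth of $v$, let

$$
\widetilde V_v(\pi)=\mu_v(r_a)+\gamma\sum_o p_{vao}\,\widetilde V_{vao}(\pi_o), \tag{4}
$$

with an empty sum at the leaves. Value iteration on sample sets is this recursion with a maximum over $a$ at every node. The subtrees $\pi_o$ can be chosen separately and their weights are nonnegative, so the algorithm returns $\widetilde U^t=\max_\pi\widetilde V_\emptyset(\pi)$ and a maximizing tree $\widehat\pi$.

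## 4. One Step of the Filter

After an observation of probability $p$, the filter is about as accurate as $Np$ independent samples.

**Proposition 1 (One-Step Error).** *Let $\mu'$ be the output of the I-PF on $(\mu,a,o)$, with $p>0$. If $f$ has range at most $D$, then for every $u>0$,*

$$
Pr\big(|\mu'(f)-\nu(f)|>2Du\big)\le 4e^{-Npu^2}.
$$

*Proof.* Normalize so that $D=1$ and $\nu(f)=0$. The event is empty unless $u<1/2$, so assume this. For $\phi=4u(f-u)$, Hoeffding's lemma gives $\nu(e^\phi)\le e^{-2u^2}\le1-u^2$.

Complete $W_q$ to a probability measure by placing its missing mass at an extra point where $\phi=0$. Jensen's inequality then gives $e^{W_q(\phi)}\le1+W_q(e^\phi-1)$. By Eq. 3 and $1+y\le e^y$,

$$
Pr\big(W(\phi)\ge0\big)\le\prod_q E\,e^{W_q(\phi)}\le\exp\big(Np\,\nu(e^\phi-1)\big)\le e^{-Npu^2}.
$$

If instead $W(\phi)<0$, then $W\ne0$ and $W(f)/W(1)<u$. Given such a $W$, Hoeffding's inequality bounds the probability of $\mu'(f)>2u$ by $e^{-2Nu^2}\le e^{-Npu^2}$. Add the two probabilities and repeat the argument for $-f$. □

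## 5. Value Iteration on Sample Sets

### 5.1 Error Bound

We bound the largest error made in evaluating any policy tree:

$$\mathcal E=\max_\pi\big|\widetilde V_\emptyset(\pi)-b(\alpha_\pi)\big|$$

This controls both the reported value and the returned policy, since $|\widetilde U^t-U^t(b)|\le\mathcal E$ and $U^t(b)-b(\alpha_{\widehat\pi})\le2\mathcal E$. Fix $\delta\in(0,1)$ and put

$$
K=2n\ln|A|+m\ln(4n),\qquad u=\sqrt{\frac{K+m\ln(1/\delta)}{N}}.
$$

*The identity.* Let $e_v(\pi)=\widetilde V_v(\pi)-\mu_v(\alpha_\pi)$, which is zero at the leaves. Subtracting Eq. 2, at the belief $\mu_v$, from Eq. 4 gives:

$$
e_v(\pi)=\gamma\sum_o p_{vao}\Big[e_{vao}(\pi_o)+(\mu_{vao}-\nu_{vao})(\alpha_{\pi_o})\Big] \tag{5}
$$

Call a pair $(v,\pi)$ *bad* if $|(\mu_v-\nu_v)(\alpha_\pi)|$ exceeds $2Du$ when $v$ is the root, or exceeds $2Du/\sqrt{mp_v}$ otherwise. Suppose that no pair is bad. The Cauchy–Schwarz inequality gives $\sum_o\sqrt{p_{vao}/m}\le1$, so Eq. 5 implies

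$$|e_v(\pi)|\le\gamma\big(\max_o|e_{vao}(\pi_o)|+2Du\big).$$

Thus $|e_\emptyset(\pi)|\le2Du(\gamma+\dots+\gamma^{t-1})$. Adding the sampling error at the root gives $\mathcal E\le2Du\,\Gamma_t$.

*The union bound.* Sort the pairs into $n$ groups according to the observation sequence of $v$. We check that each group contains a bad pair with probability at most $\delta/n$.

- The root's group has $|A|^n$ pairs. By Hoeffding's inequality, each is bad with probability at most $2e^{-8Nu^2}\le|A|^{-n}\delta/n$.
- In any other group, a pair is specified by the actions leading to $v$ and the actions of $\pi$. In a policy tree of horizon $t$, their positions lie at the root or in just one of its $m$ subtrees. Since $m\le n$ here, there are at most $1+(n-1)/m\le2n/m$ such positions, and so at most $|A|^{2n/m}$ pairs. Condition on the parent's particles and apply Proposition 1 with $u/\sqrt{mp_v}$ in place of $u$. Each pair is bad with probability at most $4e^{-Nu^2/m}=|A|^{-2n/m}\delta/n$.

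Hence $\mathcal E\le2Du\,\Gamma_t$ with probability at least $1-\delta$.

*The expectation.* We may assume $D>0$. Since $\delta$ was arbitrary, the variable $Y=N\mathcal E^2/(2D\Gamma_t)^2$ satisfies $Pr(Y>K+my)\le e^{-y}$ for all $y>0$. Therefore $EY\le K+m$, and so $E\sqrt Y\le\sqrt{K+m}$. We have proved the following.

**Proposition 2 (Error Bound).** *For every singly nested $t$-horizon I-POMDP, every initial belief, every $N$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
|\widetilde U^t-U^t(b)|\le\mathcal E\le 2D\,\Gamma_t\sqrt{\frac{K+m\ln(1/\delta)}{N}}.
$$

*Moreover, with $L=2(K+m)$,*

$$
E\,\mathcal E\le2D\,\Gamma_t\sqrt{\frac{L}{2N}}. \tag{6}
$$

Neither bound depends on the number of physical states or on the number of models of agent $j$.

### 5.2 Recovering the Original Inequality

**Proposition 3 (Original Form).** *Let $\gamma<1$ and $D\le\rho/(1-\gamma)$, and read the left side of Eq. 1 as $\sup_b E|\widetilde U^t-U^t(b)|$.*

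*(a) Eq. 1 holds for all $N$ and $\delta$ if $\ln(2/\delta)$ is replaced by $L$.*

*(b) Eq. 1 holds unchanged if $N\ge2L/\delta^2$ or if $\delta\le2e^{-L}$. In particular, it holds for all $\delta$ simultaneously once $N\ge Le^{2L}/2$.*

*Proof.* Both values lie in $[\Gamma_tR_{min},\Gamma_tR_{max}]$, so the error is at most $\Gamma_t\rho/(1-\gamma)$. Averaging Eq. 6 and this bound with weights $1-\delta$ and $\delta$ proves (a).

If $\delta\le2e^{-L}$, then $L\le\ln(2/\delta)$, and (a) implies Eq. 1. If $N\ge2L/\delta^2$, the right side of Eq. 6 is at most $\Gamma_t\delta D$, which is at most the second term of Eq. 1. When $N\ge Le^{2L}/2$, every $\delta$ meets one of these two conditions. □

By the same proof, with $4L$ in place of $L$, these conclusions also hold for the expected loss of the returned policy.

### 5.3 Long Horizons

The right side of Eq. 1 stays bounded as $t$ grows, whereas $L$ does not. Treating each reward separately restores a bound that is uniform in $t$.

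**Proposition 4 (Uniformity in the Horizon).** *Let $0<\gamma<1$, $m\ge2$, $N\ge2$ and $\kappa=\ln(1/\gamma)/\ln m$. With constants depending only on $\gamma$, $m$ and $|A|$,*

$$
E\,\mathcal E=\begin{cases}O(\rho\,N^{-1/2})&\text{if }\gamma^2m<1,\\ O(\rho\,N^{-\kappa}\ln N)&\text{if }\gamma^2m>1.\end{cases}
$$

*Proof.* Section 5.1 uses neither $\gamma<1$ nor that the reward function is the same at every depth. Keep $j$'s models and the particle sets fixed. Let $\mathcal E_k$ be the quantity $\mathcal E$ for the undiscounted $k$-horizon problem in which $i$ is paid only at the last step. Policy values are linear in the rewards, so $\mathcal E\le\sum_{k=1}^t\gamma^{k-1}\mathcal E_k$.

We have $\mathcal E_k\le\rho$. Also, Eq. 6 applies to $\mathcal E_k$ with $D=\rho$, $\Gamma_k=k$ and $L=O(m^k)$. Therefore, for a constant $C$,

$$
E\,\mathcal E\le\rho\sum_{k\ge1}\gamma^{k-1}\min\Big\{1,\;Ck\sqrt{m^k/N}\Big\}.
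$$

If $\gamma^2m<1$, take the second entry of each minimum and sum the convergent series. If $\gamma^2m>1$, take the second entry for $k\le\log_mN$ and the first entry afterwards. The two parts of the sum are $O(N^{-\kappa}\ln N)$ and $O(N^{-\kappa})$. □

## 6. Example: The Password Problem

The counterexample in Section 1 used many actions. We now give one with two, and use it to test the sharpness of Section 5.

Let $A=\{0,1\}$ and $\Omega=\{1,\dots,m\}$, and fix $k\ge1$ and $0<\gamma<1$. Agent $j$ has one action and one observation, so it has no influence. The physical states are *start*, an absorbing state *end*, and triples $(w,c,\ell)$. Here $w\in\Omega^k$ is a password, $c$ is a secret bit and $\ell\in\{0,\dots,k\}$ is a counter.

- In *start*, action 0 pays $\frac34\gamma^{k+1}$ and leads to *end*. Action 1 leads to $(w,c,0)$, with $w$ and $c$ uniform and independent.
- In $(w,c,\ell)$ with $\ell<k$, either action leads to $(w,c,\ell+1)$, and $i$ observes the letter $w_{\ell+1}$.
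- In $(w,c,k)$, action $c$ pays 1, and either action leads to *end*.

All other rewards are 0 and all other observations are 1, so $\rho=1$. The password says nothing about the bit, but in a small sample it appears to determine it. Put $B=m^k$.

**Proposition 5 (Lower Bounds).**

*(a) Let $b$ be concentrated on start, and let $t=k+2$. With probability at least $1-N^2/(2B)$,*

$$\widetilde U^t-U^t(b)=U^t(b)-b(\alpha_{\widehat\pi})=\tfrac14\gamma^{k+1}.$$

*(b) Let $b$ be uniform on the states $(w,c,0)$, and let $t=k+1$. Then*

$$E\,\widetilde U^t-U^t(b)\ge\frac{\gamma^k}{2}\sqrt{\frac{B}{B+3N}}.$$

*Proof.* (a) Every policy that begins with action 1 is worth $\frac12\gamma^{k+1}$, so $U^t(b)=\frac34\gamma^{k+1}$. With the stated probability, the $N$ passwords drawn by the filter after action 1 are distinct. The later transitions are deterministic, and the filter retains only particles that agree with the observed letters. Every leaf below action 1 therefore holds copies of a single state and has value 1. Thus $\widetilde U^t=\gamma^{k+1}$, and $\widehat\pi$ begins with action 1.

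(b) Here $U^t(b)=\gamma^k/2$. Propagation is deterministic, so $W=Np\,\nu$, and $\mu_{vao}$ has conditional mean $\nu_{vao}$ given $\mu_v$. Induction in Eq. 5 gives $E[\widetilde V_\emptyset(\pi)\mid\mu_\emptyset]=\mu_\emptyset(\alpha_\pi)$ for every $\pi$. Consequently, $E\,\widetilde U^t\ge E\max_\pi\mu_\emptyset(\alpha_\pi)$.

Among the root particles with password $w$, let $Z_w$ be the number with bit 1 minus the number with bit 0. Guessing the majority bit for each password gives

$$
\max_\pi\mu_\emptyset(\alpha_\pi)=\gamma^k\Big(\frac12+\frac1{2N}\sum_w|Z_w|\Big).
$$

With $\lambda=N/B$, we have $EZ_w^2=\lambda$ and $EZ_w^4\le\lambda+3\lambda^2$. Hölder's inequality yields

$$E|Z_w|\ge\frac{(EZ_w^2)^{3/2}}{(EZ_w^4)^{1/2}}\ge\frac{\lambda}{\sqrt{1+3\lambda}}.$$

Summing over the $B$ passwords completes the proof. □

Three consequences follow.

*Eq. 1 fails with two actions and two observations.* In (a), take $m=2$, $\gamma=0.9$, $N=2^h$, $k=3h$ and $\delta=1/N$. With probability at least $1-1/(2N)$, both errors equal $0.225\cdot0.729^h$. The right side of Eq. 1 is $O(\sqrt h\,2^{-h/2})$, which is smaller for large $h$ because $2^{-1/2}<0.729$. Eq. 1 thus fails in expectation and with high probability, for the reported value and for the returned policy. It does so even though the initial belief is represented exactly.

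*The threshold $2L/\delta^2$ has the right order.* In (b), fix $\gamma$ and $t\ge3$, so that $L=O(B)$. Put $\eta=\gamma^{t-1}(1-\gamma)/(8\Gamma_t)$, fix any $\delta\le\eta$, and take $N=\lfloor\eta^2B/\delta^2\rfloor$. Then $B+3N\le4\eta^2B/\delta^2$, so the expected error is at least $2\Gamma_t\delta/(1-\gamma)$. As $m\to\infty$, the right side of Eq. 1 tends to half of this. So Eq. 1 can still fail when $N$ is a constant multiple of $L/\delta^2$, where the constant depends only on $\gamma$ and $t$.

*The exponent $\kappa$ is optimal.* In (b), take $k=\lceil\log_mN\rceil$. The expected error is then at least $\frac\gamma4N^{-\kappa}$. When $\gamma^2m>1$, this matches Proposition 4 up to its logarithm, and it rules out any bound of order $N^{-1/2}$ that is uniform over models and horizons.

## 7. Discussion

The bound of Doshi and Gmytrasiewicz omits the cost of choosing a policy with the same particles that evaluate it. Once this cost is included, the bound follows from one step of the filter and the linearity of policy values. The proof needs no filter stability, no lower bound on observation probabilities and no concentration theorem for dependent samples.

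Our lower bounds are worst cases whose state spaces grow with the horizon, and a particular problem may need far fewer particles. Like the original statement, our results cover only one level of nesting. At deeper levels, agent $j$'s actions are predicted from sampled beliefs, so the equality $EW=Np\,\nu$ in Eq. 3 may fail.
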